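\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\shat}{\widehat{\sigma}}
\newcommand{\Sb}{\overline{\mathbf{\Sigma}}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textit{proof of #1}}:}

\title{A Short Consistency Proof for Joint Sparse Regression
Estimates of Partial Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the consistency theorem of
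Peng, Wang, Zhou and Zhu for the partial correlation estimator
\texttt{space}. The proof compares the estimator with the minimizer
of the penalized population loss, which is explicit and non-random.
It consists of one concentration lemma and one deterministic
inequality, each applied twice, and its only probabilistic input is
the chi-square tail bound. We keep the full range of dimensions,
sparsity levels and tuning parameters of the original theorem, and
the residual variances may be estimated from the same data. The
error bound is obtained without an incoherence condition. Finally,
we show that sign consistency needs a condition on the signal size,
which the original proof uses but the original statement omits.

\medskip\noindent
{\bf key words:} concentration network, lasso, incoherence
condition, sign consistency, \texttt{space}
\end{abstract}

{\centering\section{INTRODUCTION}}

Covariance selection, which goes back to Dempster (1972), asks which
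pairs among $p$ random variables have a non-zero partial
correlation. When $p$ exceeds the sample size $n$, the question can
be approached through sparse regression. Meinshausen and B\"uhlmann
(2006) fitted one lasso regression per variable. Peng et al.\ (2009)
tied these regressions together in a single symmetric problem, called
\texttt{space}. Their main theoretical result (Theorem 3) says that,
under suitable conditions, \texttt{space} estimates the $q_n$
non-zero partial correlations with $\ell_2$ error
$O(\sqrt{q_n}\lambda_n)$ and recovers all signs, where $\lambda_n$ is
the tuning parameter. The proof passes through twelve properties of
the loss function, five lemmas, and two theorems about a problem
restricted to the true edges.

In this paper, we derive that result from two short lemmas. The
simplification comes from the point at which the loss is expanded.
The estimator lies at distance of order $\sqrt{q_n}\lambda_n$ from
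the true parameter, but almost all of this distance is a
deterministic shrinkage bias. Once the bias is subtracted, what
remains is $o(\lambda_n)$ in the $\ell_2$ norm, and is too small to
create a false edge. The proof therefore needs no restricted problem,
no fourth-moment calculation, and no separate argument for passing
from one solution to all solutions.

Several later papers build on the original analysis. Khare et al.\
(2015) proved consistency of the CONCORD estimator under the same
regularity assumptions, and Du and Ghosal (2017) adapted the approach
to networks with multivariate nodes. Ali et al.\ (2016) treated a
ridge-penalized variant and constructed estimates of the diagonal of
the concentration matrix for $p>n$. Lee et al.\ (2025) and Erickson
and Ryd\'en (2025) obtained non-asymptotic bounds for different
estimators; the latter also point out that the original error bound
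is derived only when no false edge is selected. Kim and Park (2026)
proved an $\ell_2$ bound for a matrix-variate version of
\texttt{space}. Their theorem requires $\lambda_n$ to be of order at
least $q_n$ times the entrywise estimation error, and does not address
signs. We are not aware of an earlier simplified proof of the full
theorem.

The tools we use come from the literature on the lasso in linear
regression. The closest work is Javanmard and Montanari (2013), who
wrote the population-level lasso in closed form and showed that the
lasso shares its signed support, and van de Geer (2018), who bounded
the distance from the lasso to this noiseless counterpart. The idea of
such a comparison is theirs. The link between incoherence and the
optimality conditions is due to Fuchs (2004), Zhao and Yu (2006),
Meinshausen and B\"uhlmann (2006) and Wainwright (2009). Our
deterministic lemma is a form of the cone argument of Bickel et al.\
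(2009), combined with the entrywise perturbation bound of van de Geer
and B\"uhlmann (2009). These regression theorems do not apply directly
to \texttt{space}, whose design has dependent rows, is not independent
of the errors, and contains estimated scale factors. We invoke none of
them, and no result of Peng et al.\ (2009). Our contribution is to
show that the comparison reduces their entire theorem to these
elementary steps.

The paper is arranged as follows. Section 2 recalls the estimator and
explains the choice of expansion point. Section 3 states the theorem
and relates it to the original one. Section 4 is a summary. Complete
proofs are in the Supplemental Material, which follows the references.

{\centering\section{METHOD}}

\subsection{Model}

Let $\mathbf{Y}^1,\cdots,\mathbf{Y}^n$ be independent
$N_p(0,\Sb)$ vectors, with $\mathbf{Y}^k=(y^k_1,\cdots,y^k_p)^T$. Both
$p$ and $\Sb$ may depend on $n$. Write $\Sb^{-1}=(\sbar^{ij})$. The
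parameter of interest is the vector
$\tb=(\overline{\rho}^{ij})_{i<j}$ of partial correlations
$\overline{\rho}^{ij}=-\sbar^{ij}/\sqrt{\sbar^{ii}\sbar^{jj}}$. Put
\[
\A=\{(i,j): i<j,\ \overline{\rho}^{ij}\neq0\},\qquad q_n=|\A|,\qquad
\epsilon_n=\sqrt{\frac{\log n}{n}},
\]
and let $s_n>0$ be a lower bound for $|\overline{\rho}^{ij}|$ on $\A$.

For $\theta=(\rho^{ij})_{i<j}$, with the convention
$\rho^{ji}=\rho^{ij}$, positive numbers $\sigma=(\sigma^{ii})$ and
non-random weights $w_i$, the joint regression loss is
\[
L_n(\theta,\sigma)=\frac1{2n}\sum_{k=1}^n\sum_{i=1}^p w_i
\Bigl(y_i^k-\sum_{j\neq i}\rho^{ij}
\sqrt{\frac{\sigma^{jj}}{\sigma^{ii}}}\,y_j^k\Bigr)^2 .
\]
Given an estimate $\shat$ of $\sbar=(\sbar^{ii})$, a \texttt{space}
estimator is any solution $\that$ of
\begin{equation}\label{eqn:space}
\min_\theta\, Q(\theta),\qquad
Q(\theta):=L_n(\theta,\shat)+\lambda_n\|\theta\|_1 .
\end{equation}
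The function $L_n(\cdot,\shat)$ is quadratic. We denote its gradient
by $G(\theta)$ and its Hessian by $\Hh$. The Hessian of the population
loss $\overline{L}(\theta):=E\,L_n(\theta,\sbar)$ is denoted by $H$; it
is the matrix $\overline{L}''(\tb,\sbar)$ of Peng et al.\ (2009), and
is positive definite.

\subsection{Expansion Point}

To exclude a false edge $(i,j)\notin\A$, it suffices to show that
$|G_{ij}(\that)|<\lambda_n$. The original proof expands $G$ at $\tb$
and substitutes the optimality conditions of the restricted problem.
This produces, among other terms,
\[
H_{ij,\A}H_{\A\A}^{-1}(\Hh-H)_{\A\A}\,\nu_n,
\]
where $\nu_n$ is the error of the restricted estimator. Entrywise
control of $\Hh-H$ bounds this term only by
$O(q_n^{3/2}\epsilon_n\lambda_n)$. Since $q_n$ may be almost as large
as $1/\epsilon_n$, that is not enough, and further variance
calculations are required.

We expand instead at the non-random point $\theta^*$ given by
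\begin{equation}\label{eqn:star}
\theta^*_{\A}=\tb_{\A}-\lambda_nH_{\A\A}^{-1}\sign(\tb_\A),\qquad
\theta^*_{\A^c}=0 .
\end{equation}
Under the conditions for sign consistency given below, $\theta^*$
satisfies the optimality conditions for
$\overline{L}(\theta)+\lambda_n\|\theta\|_1$, with slack of order
$\lambda_n$ outside $\A$. Because $\theta^*$ is non-random, a scalar
tail bound shows that it satisfies the optimality conditions for $Q$
up to $O(\epsilon_n)$ in each coordinate. Hence
$\|\that-\theta^*\|_2=O(\sqrt{q_n}\epsilon_n)$, and moving from
$\theta^*$ to $\that$ changes the gradient by less than the slack.

{\centering\section{ASYMPTOTICS}}

In this section, we state the consistency result. The regularity
conditions are those of Peng et al.\ (2009), with their labels. The
constants in them do not depend on $n$.

\begin{itemize}
\item[\bf C0:] All weights lie in an interval
$[w_0,w_\infty]\subset(0,\infty)$.
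\item[\bf C1:] All eigenvalues of $\Sb$ lie in an interval
$[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$.
\item[\bf C2:] For some $\delta<1$ and every $(i,j)\notin\A$,
\[
\bigl|H_{ij,\A}H_{\A\A}^{-1}\sign(\tb_\A)\bigr|\le\delta .
\]
\item[\bf D:] For each $\eta>0$ there is a constant $C_\eta$ such that
$\max_i|\shat^{ii}-\sbar^{ii}|\le C_\eta\epsilon_n$ with probability
at least $1-O(n^{-\eta})$.
\end{itemize}
Condition C2 is the incoherence condition. Condition D allows $\shat$
to depend on the sample in any way.

\begin{thm}\label{thm:main}
Assume C0, C1 and D. Let $p=O(n^\kappa)$ for some $\kappa\ge0$,
$q_n\epsilon_n\to0$ and $\epsilon_n=o(\lambda_n)$, and put
$C=3\Lambda_{\max}/(w_0\Lambda_{\min}^2)$. For every $\eta>0$, with
probability at least $1-O(n^{-\eta})$:
\begin{itemize}
\item (existence) problem (\ref{eqn:space}) has a solution;
\item (estimation consistency) every solution satisfies
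\[
\|\that-\tb\|_2\le C\sqrt{q_n}\lambda_n ;
\]
\item (sign consistency) if in addition C2 holds,
$\sqrt{q_n}\epsilon_n=o(\lambda_n)$, and
\begin{equation}\label{eqn:signal}
s_n>C\sqrt{q_n}\lambda_n\quad\mbox{for all large }n,
\end{equation}
then every solution satisfies
$\sign(\that_{ij})=\sign(\tb_{ij})$ for all $i<j$.
\end{itemize}
\end{thm}

The proof occupies Parts I and II of the Supplemental Material.

\begin{remark}\label{rem:compare}\rm
Theorem 3 of Peng et al.\ (2009) assumes C0--C2, D, $p=O(n^\kappa)$,
$q_n\epsilon_n\to0$, $\epsilon_n=o(\lambda_n)$,
$\sqrt{q_n}\epsilon_n=o(\lambda_n)$ and $\sqrt{q_n}\lambda_n\to0$. (We
use the numbering of arXiv:0811.4463.) Theorem \ref{thm:main} gives
its first two conclusions under a subset of these assumptions. For the
third conclusion, the printed statement has no condition on $s_n$.
However, its proof relies on the sign assertion of their Theorem 1,
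which assumes $s_n/(\sqrt{q_n}\lambda_n)\to\infty$. Without a signal
condition the third conclusion is false, as an example in Part III
shows. Condition (\ref{eqn:signal}) is weaker than the one they use.
Their Theorems 1 and 2 also follow from our proof; see Part III.
\end{remark}

\begin{remark}\rm
Under the conditions for sign consistency, the proof gives
$\|\that-\theta^*\|_2=O(\sqrt{q_n}\epsilon_n)=o(\lambda_n)$ with the
same probability. The eigenvalues of $H$ are bounded above, so by
(\ref{eqn:star}) the distance $\|\theta^*-\tb\|_2$ is at least a
constant times $\sqrt{q_n}\lambda_n$. Thus the order of the error
bound cannot be improved in this regime.
\end{remark}

{\centering\section{SUMMARY}}

In this paper, we reprove the consistency of \texttt{space} from the
concentration of its gradient at a fixed point and one convexity
inequality. Applied at the true parameter, these give the error bound.
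Applied at the penalized population minimizer, they exclude all false
edges. The argument also separates the roles of the assumptions:
$q_n\epsilon_n\to0$ preserves the curvature of the loss, while
incoherence, the signal condition and
$\sqrt{q_n}\epsilon_n=o(\lambda_n)$ are used only for the signs.

{\centering\section*{REFERENCES}}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Ali, A., K. Khare, S.-Y. Oh, and B. Rajaratnam (2016).
Generalized pseudolikelihood methods for inverse covariance
estimation. arXiv:1606.00033.
\item Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous
analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} 37,
1705--1732.
\item Dempster, A. (1972). Covariance selection. \textit{Biometrics}
28, 157--175.
\item Du, X. and S. Ghosal (2017). Multivariate Gaussian network
structure learning. arXiv:1709.05552.
\item Erickson, S. and T. Ryd\'en (2025). Non-asymptotic estimation of
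sparse partial correlation via joint partial regression.
arXiv:2502.08414.
\item Fuchs, J.-J. (2004). On sparse representations in arbitrary
redundant bases. \textit{IEEE Trans. Inform. Theory} 50, 1341--1344.
\item Javanmard, A. and A. Montanari (2013). Model selection for
high-dimensional regression under the generalized irrepresentability
condition. arXiv:1305.0355.
\item Khare, K., S.-Y. Oh, and B. Rajaratnam (2015). A convex
pseudolikelihood framework for high dimensional partial correlation
estimation with convergence guarantees. \textit{J. R. Stat. Soc. B}
77, 803--825.
\item Kim, H. and S. Park (2026). Matrix graphical model via joint
estimation of partial correlations. arXiv:2609.19718.
\item Lee, S., J. Bang, Y. Kim, H. Choi, S.-Y. Oh, and J.-H. Won
(2025). Learning massive-scale partial correlation networks in
clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.
\item Meinshausen, N. and P. B\"uhlmann (2006). High-dimensional
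graphs and variable selection with the Lasso. \textit{Ann. Statist.}
34, 1436--1462.
\item Peng, J., P. Wang, N. Zhou, and J. Zhu (2009). Partial
correlation estimation by joint sparse regression models.
\textit{J. Amer. Statist. Assoc.} 104, 735--746. arXiv:0811.4463.
\item van de Geer, S. (2018). On tight bounds for the Lasso.
arXiv:1804.00989.
\item van de Geer, S. and P. B\"uhlmann (2009). On the conditions used
to prove oracle results for the Lasso. \textit{Electron. J. Stat.} 3,
1360--1392.
\item Wainwright, M. (2009). Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic
programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55,
2183--2202.
\item Wainwright, M. (2019). \textit{High-Dimensional Statistics: A
Non-Asymptotic Viewpoint}. Cambridge University Press.
\item Zhao, P. and B. Yu (2006). On model selection consistency of
Lasso. \textit{J. Mach. Learn. Res.} 7, 2541--2563.
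\end{list}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S-\arabic{equation}}
\renewcommand{\thelemma}{S-\arabic{lemma}}
\begin{center}{\Large Supplemental Material}\end{center}

\section*{Part I}

This part records three properties of the loss. Let
$\be_1,\cdots,\be_p$ be the standard basis of $\mathbb{R}^p$, and let
$\mathbf{S}=n^{-1}\sum_k\mathbf{Y}^k(\mathbf{Y}^k)^T$. Let
$\overline{\Delta}$ and $\widehat{\Delta}$ be the diagonal matrices
with entries $\sqrt{\sbar^{ii}}$ and $\sqrt{\shat^{ii}}$. Define
\[
r_i(\theta)=\be_i-\sum_{j\neq i}\rho^{ij}\be_j,\qquad
\Gh_i=\frac{w_i}{\shat^{ii}}\widehat{\Delta}\mathbf{S}\widehat{\Delta},
\qquad
\Gb_i=\frac{w_i}{\sbar^{ii}}\overline{\Delta}\,\Sb\,\overline{\Delta}.
\]

\begin{itemize}
\item[\bf A1:]
$L_n(\theta,\shat)=\frac12\sum_ir_i(\theta)^T\Gh_ir_i(\theta)$. Hence
$\Hh$ is positive semi-definite,
\[
G_{ij}(\theta)=-\be_j^T\Gh_ir_i(\theta)-\be_i^T\Gh_jr_j(\theta),
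\]
and each entry of $\Hh$ is a sum of at most two entries of the
matrices $\Gh_i$. The same formulas, with $\Gb_i$ in place of $\Gh_i$,
give $\overline{L}$, its gradient and $H$.
\item[\bf A2:] The gradient of $\overline{L}$ at $\theta$ is
$H(\theta-\tb)$.
\end{itemize}
Under C0 and C1, put $\gamma=\Lambda_{\max}/\Lambda_{\min}$,
$m=w_0\Lambda_{\min}/\gamma$ and $M=w_\infty\Lambda_{\max}\gamma$, so
that $C=3/m$. Then:
\begin{itemize}
\item[\bf B1:] $\|r_i(\tb)\|_2\le\gamma$, the eigenvalues of $\Gb_i$
lie in $[m,M]$, and those of $H$ lie in $[2m,2M]$.
\end{itemize}

\pf{A1} The $i$th residual of the $k$th observation is
$r_i(\theta)^T\widehat{\Delta}\mathbf{Y}^k/\sqrt{\shat^{ii}}$. Square,
sum and differentiate, noting that $\rho^{ij}$ occurs only in $r_i$
and $r_j$. For $\overline{L}$, use $E\,\mathbf{S}=\Sb$.

\pf{A2} By the definition of the partial correlations,
\begin{equation}\label{eqn:r}
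r_i(\tb)=\overline{\Delta}^{-1}\Sb^{-1}\overline{\Delta}^{-1}\be_i .
\end{equation}
Thus $\Gb_ir_i(\tb)$ is a multiple of $\be_i$, and by A1 the gradient
of the quadratic function $\overline{L}$ vanishes at $\tb$.

\pf{B1} By C1,
$1/\Lambda_{\max}\le\sbar^{ii}\le1/\Lambda_{\min}$. The first two
claims now follow from (\ref{eqn:r}) and the definition of $\Gb_i$.
For a vector $v$ indexed by pairs, let $v_i=r_i(v)-\be_i$. Then
$v^THv=\sum_iv_i^T\Gb_iv_i$ by A1, and
$\sum_i\|v_i\|_2^2=2\|v\|_2^2$ because each pair has two endpoints.
This gives the third claim.

\section*{Part II}

This part contains the two lemmas and the proof of Theorem
\ref{thm:main}. We write $\|B\|_{\max}$ for the largest absolute entry
of a matrix $B$. Throughout, $n$ is sufficiently large. Constants in
$O(\cdot)$ are non-random and uniform in all indices, but may depend
on $\eta$.

\begin{lemma}\label{lem:conc}
(concentration) Assume C0, C1, D, $p=O(n^\kappa)$ and
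$q_n\epsilon_n\to0$. Let $t=t_n$ be non-random, with $t_{\A^c}=0$ and
$\|t-\tb\|_2\le1$. For every $\eta>0$ there is a constant $K>0$ such
that, with probability at least $1-O(n^{-\eta})$,
\[
\|G(t)-H(t-\tb)\|_\infty\le K\epsilon_n,\qquad
\|\Hh-H\|_{\max}\le K\epsilon_n .
\]
\end{lemma}

\pf{Lemma \ref{lem:conc}} By A1 and A2, it is enough to show that
\begin{equation}\label{eqn:goal}
\be_j^T(\Gh_i-\Gb_i)x=O(\epsilon_n)\quad\mbox{for all $i,j$ and all }
x\in\{r_i(t),\be_1,\cdots,\be_p\}.
\end{equation}
Each such $x$ is non-random, has at most $q_n+1$ non-zero entries, and
satisfies $\|x\|_2\le\gamma+1$ by B1.

First replace $\Gh_i$ by
$\Gt_i=(w_i/\sbar^{ii})\overline{\Delta}\mathbf{S}\overline{\Delta}$,
and put $B=\Gt_i-\Gb_i$. For a fixed vector $h$, the variable $h^TBh$
is distributed as $(h^T\Gb_ih)(\chi^2_n/n-1)$. The chi-square tail
bound (Wainwright 2019, Example 2.11) states that
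$P(|\chi^2_n/n-1|\ge u)\le2e^{-nu^2/8}$ for $0<u<1$. For fixed unit
vectors $x$ and $y$, apply it to both terms of
$4y^TBx=(x+y)^TB(x+y)-(x-y)^TB(x-y)$. Since
$\|x+y\|_2^2+\|x-y\|_2^2=4$, we obtain
\[
P(|y^TBx|>Mu)\le4e^{-nu^2/8}.
\]
Take $u=\sqrt{8(\eta+3\kappa)}\,\epsilon_n$. A union bound over the
$O(n^{3\kappa})$ triples $(i,j,x)$ proves (\ref{eqn:goal}) for
$\Gt_i$, with probability at least $1-O(n^{-\eta})$. In particular,
$\|\Gt_i-\Gb_i\|_{\max}=O(\epsilon_n)$.

Next, intersect this event with the one in condition D. Since
$\sbar^{ii}\ge1/\Lambda_{\max}$, we have
$\shat^{ii}/\sbar^{ii}=1+O(\epsilon_n)$, and so
\begin{equation}\label{eqn:mult}
(\Gh_i)_{jk}=(1+O(\epsilon_n))\,(\Gt_i)_{jk}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sum_k|(\Gt_i)_{jk}x_k|
\le\|\Gb_i\be_j\|_2\|x\|_2+O(\epsilon_n)\|x\|_1
\le\bigl(M+O(\epsilon_n\sqrt{q_n+1})\bigr)\|x\|_2=O(1).
\]
Hence $\be_j^T(\Gh_i-\Gt_i)x=O(\epsilon_n)$, and (\ref{eqn:goal})
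follows.

\medskip
The second lemma is deterministic. It says that a point which nearly
satisfies the optimality conditions, with slack outside $\A$, is close
to every solution.

\begin{lemma}\label{lem:cone}
(stability) Assume C0, C1 and $16q_n\|\Hh-H\|_{\max}\le m$. Suppose
that $t_{\A^c}=0$ and that, for some $a>0$,
\[
|G_{ij}(t)+\lambda_n\sign(t_{ij})|\le3a\ \mbox{ on }\A,\qquad
|G_{ij}(t)|\le\lambda_n-a\ \mbox{ on }\A^c .
\]
Then every $v$ with $Q(t+v)\le Q(t)$ satisfies
\[
\|v\|_1\le4\sqrt{q_n}\|v\|_2,\qquad \|v\|_2\le6a\sqrt{q_n}/m .
\]
\end{lemma}

\pf{Lemma \ref{lem:cone}} Expand the quadratic loss at $t$, and use
$|t_{ij}+v_{ij}|-|t_{ij}|\ge\sign(t_{ij})v_{ij}$ on $\A$. This gives
\begin{equation}\label{eqn:basic}
0\ge Q(t+v)-Q(t)\ge\tfrac12v^T\Hh v-3a\|v_\A\|_1+a\|v_{\A^c}\|_1 .
\end{equation}
As $v^T\Hh v\ge0$, it follows that
$\|v\|_1\le4\|v_\A\|_1\le4\sqrt{q_n}\|v\|_2$. Then, by B1,
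\[
v^T\Hh v\ge2m\|v\|_2^2-\|\Hh-H\|_{\max}\|v\|_1^2\ge m\|v\|_2^2 .
\]
Returning to (\ref{eqn:basic}), we get
$\frac m2\|v\|_2^2\le3a\sqrt{q_n}\|v\|_2$, which is the second bound.

\pf{Theorem \ref{thm:main}} Work on the event in condition D and the
event of Lemma \ref{lem:conc} for $t=\tb$. There all $\shat^{ii}$ are
positive, so $Q$ is continuous and
$Q(\theta)\ge\lambda_n\|\theta\|_1$. Hence a solution exists. Let
$\that$ be any solution. The condition on $\Hh$ in Lemma
\ref{lem:cone} holds because $q_n\epsilon_n\to0$.

\textit{Estimation.} We have
$\|G(\tb)\|_\infty\le K\epsilon_n\le\lambda_n/2$. Lemma
\ref{lem:cone} with $t=\tb$ and $a=\lambda_n/2$ gives
$\|\that-\tb\|_2\le3\sqrt{q_n}\lambda_n/m=C\sqrt{q_n}\lambda_n$.

\textit{Signs.} If $q_n=0$, this bound already gives $\that=\tb$, so
let $q_n\ge1$. By the bound and (\ref{eqn:signal}), the signs of
$\that$ on $\A$ are correct. It remains to show that
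$\that_{\A^c}=0$.

By B1 and (\ref{eqn:signal}), the point $\theta^*$ in
(\ref{eqn:star}) satisfies
$\|\theta^*-\tb\|_2\le\sqrt{q_n}\lambda_n/(2m)<s_n\le1$. In
particular it has the same signs as $\tb$. The vector
$H(\theta^*-\tb)$ therefore equals $-\lambda_n\sign(\theta^*_\A)$ on
$\A$, and by C2 its other entries are at most $\delta\lambda_n$ in
absolute value. Intersect our event with that of Lemma \ref{lem:conc}
for $t=\theta^*$, and let $K$ be the larger of the two constants. Then
\begin{align*}
|G_{ij}(\theta^*)+\lambda_n\sign(\theta^*_{ij})|&\le K\epsilon_n
&&\mbox{on }\A,\\
|G_{ij}(\theta^*)|\le\delta\lambda_n+K\epsilon_n
&\le\lambda_n-K\epsilon_n&&\mbox{on }\A^c .
\end{align*}
Lemma \ref{lem:cone} with $t=\theta^*$ and $a=K\epsilon_n$ shows that
$v=\that-\theta^*$ satisfies $\|v\|_1\le4\sqrt{q_n}\|v\|_2$ and
$\|v\|_2=O(\sqrt{q_n}\epsilon_n)=o(\lambda_n)$. Consequently
\[
\|\Hh v\|_\infty\le\|Hv\|_2+K\epsilon_n\|v\|_1
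\le(2M+4K\sqrt{q_n}\epsilon_n)\|v\|_2=o(\lambda_n).
\]
Since $G(\that)=G(\theta^*)+\Hh v$, we conclude that
\begin{equation}\label{eqn:strict}
\max_{(i,j)\notin\A}|G_{ij}(\that)|
\le\delta\lambda_n+o(\lambda_n)<\lambda_n .
\end{equation}
If $\that_{ij}\neq0$, then $Q$ is differentiable in that coordinate at
its minimizer $\that$, which forces $|G_{ij}(\that)|=\lambda_n$. Hence
$\that_{\A^c}=0$, and the theorem is proved.

\section*{Part III}

This part supports Remark \ref{rem:compare} and notes some extensions.
It is not needed for the proof of Theorem \ref{thm:main}.

\medskip\noindent\textbf{1. A signal condition is needed.}
Take $p=2$, $w_1=w_2=1$, $\shat=\sbar=(1,1)$,
$\overline{\rho}^{12}=1/n$ and $\lambda_n=n^{-1/4}$. Then $q_n=1$,
condition C2 is vacuous, and every assumption of the printed Theorem 3
of Peng et al.\ (2009) holds. By Lemma \ref{lem:conc} with $t=0$, we
have $|G(0)|\le2M/n+K\epsilon_n<\lambda_n$ with probability tending to
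one. By convexity, $Q(\theta)-Q(0)\ge(\lambda_n-|G(0)|)|\theta|$. So
on this event the only solution is $\that=0$, although
$\overline{\rho}^{12}>0$.

\medskip\noindent\textbf{2. The restricted problem.}
Theorems 1 and 2 of Peng et al.\ (2009) concern the minimizers of $Q$
subject to $\theta_{\A^c}=0$. These exist for the same reason as
$\that$. Up to and including (\ref{eqn:strict}), our proof used only
the inequalities $Q(\that)\le Q(\tb)$ and $Q(\that)\le Q(\theta^*)$,
which restricted minimizers also satisfy. The error bound and the
signs on $\A$ give their Theorem 1, and (\ref{eqn:strict}) gives their
Theorem 2 under (\ref{eqn:signal}). Their Theorem 1 puts no bound on
$p$, but one may first discard the variables that belong to no pair in
$\A$. Since $\Sb^{-1}$ is block diagonal for this split, the remaining
parameters and conditions C0, C1 and D are unaffected, and the
restricted objective changes by a constant. This leaves
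$p\le2q_n=O(n)$.

\medskip\noindent\textbf{3. Centering, tails and weights.}
Normality enters only through the chi-square bound. If the data are
centered at their sample mean, $\chi^2_n/n$ becomes $\chi^2_{n-1}/n$,
which changes only the constant $K$. If the variables
$h^T\mathbf{Y}^k$, $\|h\|_2=1$, are uniformly sub-Gaussian rather than
normal, Bernstein's inequality serves the same purpose. Finally,
(\ref{eqn:mult}) remains true when the loss uses random weights
$\widehat{w}_i=(1+O(\epsilon_n))w_i$, uniformly in $i$ and with the
probability in condition D. Theorem \ref{thm:main} therefore also
covers the choice $\widehat{w}_i=\shat^{ii}$, with $w_i=\sbar^{ii}$ in
C0 and C2.

\end{document}
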